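# AN ELEMENTARY APPROXIMATION ALGORITHM FOR SINGLE MACHINE SCHEDULING WITH CONTROLLABLE PROCESSING TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

For minimizing total weighted completion time plus linear compression cost on one machine, Chen and Zhang obtained the expected performance ratio $1+\frac{0.065}{k-1}$, where $k>1$ is a parameter of the instance. Their proof rests on a numerically optimized algorithm for MAX 2-SAT. This note proves the guarantee for a different algorithm, by a short argument that uses only averaging and convex quadratic minimization. The new algorithm is deterministic. It allows any fixed $\varepsilon>0$ in place of $0.065$, in time polynomial in the input length and exponential in $\varepsilon^{-2}$. A randomized variant attains the constant $\frac1{16}$ without enumeration.

**Keywords** Scheduling with controllable times, Convex quadratic programming, Approximation algorithm

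**2000 MR Subject Classification** 90B35, 90C20, 68W25

## § 1. Introduction

The jobs of $J=\{1,\dots,n\}$ are to be processed on one machine. Job $j$ has a weight $w_j$ and a normal processing time $p_j$, both positive integers. It may be shortened to $P_j=p_j-t_j$, with $0\le t_j\le u_j$, at the price $c_jt_j$. Here $u_j\le p_j$ and $c_j$ are given nonnegative rationals. Writing $C_j$ for the completion time of job $j$, we seek reductions and a job order that minimize $\sum w_jC_j+\sum c_jt_j$. The problem is denoted by $1/cpt/\sum w_jC_j+c_jt_j$, and its optimal value by $Z^*$.

The problem goes back to Vickson [1] and is NP-hard (see [2]). Fully polynomial approximation schemes are known when $u_j=p_j$ for all $j$ (see [3, 4]). For arbitrary $u_j$, Zhang, Tang and Chen [5] reached the ratio $\frac32$ with the convex relaxation method of Skutella [6], and Xu [7] reached $1.27$.

Chen and Zhang [8] related the problem to a maximum vertex-cover problem with kernel constraints (MKVC). Let $W^*$ be the optimum of that problem and put $k=(Z^*+W^*)/W^*$. Their main theorem [8, Theorem 3.1] gives a polynomial algorithm with expected ratio at most $1+\frac{0.065}{k-1}$, that is, with expected cost at most
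$$Z^*+0.065\,W^*. \tag{1.1}$$
The work behind (1.1) lies in the $0.935$-approximation for MAX 2-SAT of Matuura and Matsui [9]. That algorithm rounds a semi-definite relaxation by a hyperplane with a skewed distribution, which is found numerically in low dimension and then lifted to every dimension.

We prove (1.1) for all instances, with any fixed positive constant in place of $0.065$. The algorithm of [9] is replaced, not reanalysed. Sort the jobs by $p_j/w_j$, and call a job heavy if it carries more than a fixed fraction of the remaining weight. Light jobs lose little when a convex relaxation is rounded. Heavy jobs mark places where the sequence can be cut cheaply into independent blocks, and the few heavy jobs in each block can then be enumerated.

The ingredients have precedents. The convex relaxation is that of [5, 6]. Splitting the jobs according to $p_j/w_j$ is the method of Skutella and Woeginger [10] (see also [11]), and choosing the cuts by averaging is the shifting technique of [12]. Megow and Verschae [13] also classify jobs by comparison with the remaining weight.

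Section 2 recalls MKVC and writes the cost as a quadratic function. Section 3 proves the main result, Theorem 3.1, and adds two short supplements on which it does not depend.

## § 2. Equivalent Forms of the Problem

For a fixed job order the cost is affine in $(t_1,\dots,t_n)$, so we may restrict $t_j$ to $\{0,u_j\}$, as in [1]. Write $P_j=a_j+u_jx_j$, where $a_j=p_j-u_j$ and $x_j\in\{0,1\}$. A pair of jobs $i,j$ contributes $w_jP_i$ to $\sum w_jC_j$ if $i$ comes first, and $w_iP_j$ otherwise. Sequencing by nondecreasing $P_j/w_j$ (Smith's rule) gives every pair the smaller value. Hence $Z^*$ is the minimum over $x\in\{0,1\}^n$ of
$$Z(x)=\sum_j\bigl(w_jP_j+c_j(p_j-P_j)\bigr)+\sum_{i<j}\min\{w_iP_j,\,w_jP_i\}. \tag{2.1}$$

The MKVC instance of [8] is a complete graph with two vertices for each job $j$, one for $x_j=0$ and one for $x_j=1$. These two form a kernel. A vertex representing job $j$ with time $P$ has weight $w_jP+c_j(p_j-P)$. Its edge to a vertex representing job $i$ with time $P'$ has weight $\min\{w_iP,w_jP'\}$. A feasible set contains exactly one vertex of each kernel. Its value is the total weight of its vertices and of the edges meeting it, and $W^*$ is the largest value.

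Let $M$ be the total weight of all vertices and edges. By (2.1), $Z(x)$ is the weight of the subgraph induced by the vertices that $x$ selects. The complementary set therefore has value $M-Z(x)$, and so $M=Z^*+W^*$.

Number the jobs so that $p_1/w_1\le\dots\le p_n/w_n$, and put
$$A_j=p_1+\dots+p_j,\qquad L_j=w_j+\dots+w_n.$$
The cost when no job is shortened is
$$U=Z(1,\dots,1)=\sum_{i\le j}p_iw_j=\sum_j w_jA_j=\sum_j p_jL_j. \tag{2.2}$$
The vectors $(1,\dots,1)$ and $0$ select disjoint subgraphs, and $Z(0)\ge Z^*$. Thus
$$U\le M-Z(0)\le W^*. \tag{2.3}$$

Next we expand (2.1). In $L^2[0,\infty)$ let
$$g_j=w_j\mathbf 1_{[0,\,a_j/w_j)},\qquad h_j=w_j\mathbf 1_{[a_j/w_j,\,p_j/w_j)}.$$
Then $g_j+x_jh_j=w_j\mathbf 1_{[0,\,P_j/w_j)}$, so that
$$\min\{w_iP_j,\,w_jP_i\}=\langle g_i+x_ih_i,\ g_j+x_jh_j\rangle.$$
It follows that
$$Z(x)=Z(0)+\sum_j\ell_jx_j+\sum_{i<j}b_{ij}x_ix_j,\qquad b_{ij}=\langle h_i,h_j\rangle, \tag{2.4}$$
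with rational coefficients computable in polynomial time. The matrix $(b_{ij})_{i,j\in J}$ is a Gram matrix, hence positive semi-definite. Since $0\le h_j\le w_j$ and $\int h_i=u_i\le p_i$, we have
$$0\le b_{ij}\le p_iw_j\qquad\text{for all } i,j. \tag{2.5}$$

## § 3. Approximation Algorithm

We use one standard fact: a convex quadratic function with rational coefficients can be minimized exactly over the unit cube in polynomial time (see [14]). For $B\subseteq J$ let
$$F_B(x)=\sum_{j\in B}\ell_jx_j+\sum_{i,j\in B,\ i<j}b_{ij}x_ix_j.$$

**Lemma 3.1.** *Let $N\subseteq B$, and fix $x_j\in\{0,1\}$ for $j\in B\setminus N$. Let $F^*$ be the minimum of $F_B$ over the $0$–$1$ values of the variables in $N$. In polynomial time one can find such values with*
$$F_B(x)\le F^*+\frac18\sum_{j\in N}p_jw_j.$$

**Proof.** On $[0,1]^N$ the function
$$G(x)=F_B(x)-\frac12\sum_{j\in N}b_{jj}x_j(1-x_j)$$
has Hessian $(b_{ij})_{i,j\in N}$, so it is convex. Compute a minimizer $y$. As $G=F_B$ at the vertices of the cube, $G(y)\le F^*$. From $y_j(1-y_j)\le\frac14$ and (2.5) we get $F_B(y)\le F^*+\frac18\sum_{j\in N}p_jw_j$. Finally, $F_B$ is affine in each single variable. The coordinates of $y$ can therefore be moved to $0$ or $1$, one after another, without increasing $F_B$. $\square$

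Let
$$k=\frac{M}{W^*}=1+\frac{Z^*}{W^*}.$$
Thus $k>1$ unless $Z^*=0$.

**Theorem 3.1.** *For each fixed positive integer $q$ there is a deterministic polynomial time algorithm which, for every instance of $1/cpt/\sum w_jC_j+c_jt_j$, finds a schedule of cost at most*
$$Z^*+\frac{W^*}{4q}.$$
*It solves at most $2^{8q^2}n$ convex quadratic programs. In particular, for $q=4$ and $k>1$ its performance ratio is at most $1+\frac{0.0625}{k-1}<1+\frac{0.065}{k-1}$.*

**Proof.** Call job $j$ *heavy* if $qw_j>L_j$, and *light* otherwise. Put $m=8q^2$ and deal the heavy jobs, in increasing order of index, cyclically into $m$ classes. By (2.2) we can choose a class $H$, possibly empty, with $\sum_{s\in H}w_sA_s\le U/m$. Cut the sequence $1,\dots,n$ immediately after each job of $H$. Every resulting block $B$ contains at most $m$ heavy jobs.

By (2.4),
$$Z(x)=Z(0)+\sum_BF_B(x)+R(x),$$
where $R(x)$ is the sum of $b_{ij}x_ix_j$ over the pairs $i<j$ lying in different blocks. Each such pair satisfies $i\le s<j$ for some $s\in H$. So (2.5) gives, for every $x\in\{0,1\}^n$,
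$$0\le R(x)\le\sum_{s\in H}A_sL_s\le q\sum_{s\in H}w_sA_s\le\frac{U}{8q}. \tag{3.1}$$

In each block $B$, try all $0$–1 values for the heavy jobs, complete each trial by Lemma 3.1, and keep the result with the least $F_B$. Together the blocks define a vector $x$. Let $x^*$ minimize $Z$. In each block one trial agrees with $x^*$ on the heavy jobs, and hence
$$\sum_B\bigl(F_B(x)-F_B(x^*)\bigr)\le\frac18\sum_{j\text{ light}}p_jw_j\le\frac1{8q}\sum_jp_jL_j=\frac{U}{8q}. \tag{3.2}$$
By (3.1), (3.2) and (2.3), we obtain $Z(x)-Z^*\le U/(4q)\le W^*/(4q)$. The ratio follows from $W^*/Z^*=1/(k-1)$. There are at most $n$ blocks, each with at most $2^m$ trials. $\square$

Chen and Zhang also state the ratio $1.27$ for large $n$ when the products $w_ip_j$ lie within a factor $1.29$ of one another [8, Theorem 3.2]. One application of Lemma 3.1 gives a better ratio with neither assumption.

**Theorem 3.2.** *For every instance, a schedule of cost at most $\frac98Z^*$ can be found in deterministic polynomial time.*

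**Proof.** If $c_j\le w_j$, changing $x_j$ from $1$ to $0$ increases no summand of (2.1). So we may fix $x_j=0$ outside $N=\{j:c_j>w_j\}$. For $j\in N$ we have $w_jP_j+c_j(p_j-P_j)\ge p_jw_j$, whence $Z^*\ge\sum_{j\in N}p_jw_j$. Now apply Lemma 3.1 with $B=J$. $\square$

For $q=4$, Theorem 3.1 allows up to $2^{128}$ trials per block, which is constant but impractical. If a semi-definite relaxation is admitted, the enumeration can be dropped, and the ordinary uniform hyperplane rounding of Goemans and Williamson [15] suffices. Given clauses with at most two literals and nonnegative weights, their polynomial algorithm satisfies in expectation at least $0.878>\frac78$ of the optimal weight. This ratio alone does not give (1.1), but its error is small when the error bound of Lemma 3.1 is large. Skutella [6] combines two roundings in a similar way for two unrelated machines.

**Theorem 3.3.** *For every instance, one application of Lemma 3.1 and one run of the algorithm of [15] give a schedule of expected cost at most $Z^*+\frac1{16}W^*$.*

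**Proof.** Since all $b_{ij}\ge0$, (2.4) allows us to fix $x_j=0$ outside $N=\{j:\ell_j<0\}$. Put $D=\sum_jp_jw_j$. Lemma 3.1 gives a first schedule, whose cost exceeds $Z^*$ by at most $D/8$.

With all indices ranging over $N$, let
$$\Phi(x)=\sum_j|\ell_j|x_j+\sum_{i<j}b_{ij}(1-x_ix_j)=\sum_{i<j}b_{ij}+Z(0)-Z(x).$$
This is the satisfied weight for the clauses $x_j$ and $\bar x_i\vee\bar x_j$, with weights $|\ell_j|$ and $b_{ij}$. By (2.5), (2.2) and (2.3),
$$\max\Phi\le U-D+Z(0)-Z^*\le M-Z^*-D=W^*-D.$$
Thus [15] gives a second schedule, whose expected cost exceeds $Z^*$ by at most $(W^*-D)/8$. The cheaper of the two schedules has expected error at most the average of the two bounds, which is $W^*/16$. $\square$

The error in Theorem 3.1 is measured against $W^*$, which may be much larger than $Z^*$. The theorem therefore gives a polynomial time approximation scheme on any class of instances with $k$ bounded away from $1$. No such scheme is claimed for all instances.
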